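# One Lap Is Enough: A Short Route from Muller Games to Safety Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Neider, Rabinovich, and Zimmermann that a Muller game on a finite arena can be turned into a safety game whose solution yields both winning regions and a finite-state winning strategy for one player. For an arena with $n$ vertices, our safety game has $(n!)^2+1$ vertices, where the earlier bound was $(n!)^3$. The proof consists of one induction and one pigeonhole argument. It does not use the theorem of Fearnley and Zimmermann that the winner can keep her opponent's scores below three, which we obtain as a corollary.

## 1 Introduction

In a Muller game, the winner of a play depends on the set of vertices that are visited infinitely often. In a safety game, Player 0 only has to avoid some vertices. Neider, Rabinovich, and Zimmermann [11] showed that games of the first kind can be solved through games of the second kind. From a Muller game with $n$ vertices they build a safety game with at most

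$$B(n)=1+\sum_{k=1}^{n}\binom nk\, k!\;2^k\, k!$$

vertices, a number they estimate by $(n!)^3$. Its solution gives the winning regions of the Muller game, and Player 0's winning region in it serves as memory for a winning strategy.

Their safety game tracks McNaughton's scores [10]. Its correctness rests on a theorem of Fearnley and Zimmermann [4]: the winner of a Muller game can bound her opponent's scores by two. This is the hard part of the argument, and [4] contains the only earlier proof of it that we know. That proof follows the attractors and traps computed by Zielonka's algorithm [12]. It redesigns the strategies of both players and controls the scores across every change of substrategy, using a special class of play prefixes called burdens.

We replace this analysis by a statement about closed walks. A *lap* is a part of a play that returns to its first vertex and whose vertices were already the most recently visited ones when it began. We show that the winner can make the vertex set of every lap winning for her. This invariant suits an induction for two reasons. A lap is closed, so it cannot cross a one-way border. It also leaves the order of all other vertices unchanged. As a result, every lap that needs attention is played with a single substrategy, and there are no changes of substrategy to analyze. A pigeonhole argument then shows that counters with $1,2,\dots,n$ values suffice for the safety game. We need no attractors, Zielonka trees, scores, or parity games, and we do not assume determinacy.

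Several ingredients are borrowed. Latest appearance records, and strategies that consult them, go back to Gurevich and Harrington [5] and McNaughton [9]. The two cases of our induction are those of McNaughton's recursion [9, 12]. Haddad [6] and Le Roux [8] avoid attractors in parity games by making vertices absorbing, and Rabin's recursion, as presented by Di Stasio and Vardi [3], likewise declares vertices won or lost. Björklund, Sandberg, and Vorobyov [2] prove determinacy of parity games by an induction that concerns only finite cycles. The insight that substrategies must take the recent past into account in order to keep scores low is due to Fearnley and Zimmermann [4]. Finally, our counters follow those of Jurdziński [7] and of Bernet, Janin, and Walukiewicz [1]. What we add is the invariant on laps and the small range for the counters that it implies.

## 2 Definitions

An *arena* $\mathcal A=(V,V_0,V_1,E)$ is a finite directed graph in which every vertex has a successor, together with a partition of $V$ into the vertices $V_0$ of Player 0 and $V_1$ of Player 1. We write $n=|V|$. A *play* is an infinite path $\rho=\rho_0\rho_1\cdots$. For a sequence $w$ of vertices, $\mathrm{Occ}(w)$ is the set of vertices occurring in it and $\mathrm{Inf}(w)$ is the set of those occurring infinitely often.

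In a *Muller game* $\mathcal G=(\mathcal A,\mathcal F_0,\mathcal F_1)$, the families $\mathcal F_0$ and $\mathcal F_1$ partition the nonempty subsets of $V$, and Player $i$ wins $\rho$ if $\mathrm{Inf}(\rho)\in\mathcal F_i$. In [11] only the strongly connected sets are partitioned. Adding all other nonempty sets to $\mathcal F_0$ changes neither $\mathcal F_1$ nor the winner of any play. In a *safety game*, some vertices are unsafe, and Player 0 wins exactly the plays that avoid them.

A *strategy* for Player $i$ assigns a successor to each play prefix ending in $V_i$. It is winning from $v$ if Player $i$ wins all plays from $v$ that follow it. The *winning region* $W_i(\mathcal G)$ is the set of vertices from which Player $i$ has a winning strategy. The two winning regions are disjoint.

A *finite-state strategy with memory $M$* is given by a finite set $M$ and three functions. The function $\mathrm{Init}\colon V\to M$ sets the memory at the first vertex, $\mathrm{Upd}\colon M\times V\to M$ updates it at each later vertex, and $\mathrm{Nxt}\colon V_i\times M\to V$ chooses a successor of the current vertex.

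## 3 Laps and Bursts in Muller Games

This section introduces two patterns in plays. Our strategies will control laps, and our safety game will detect bursts.

A *record* $\ell$ is a list of all vertices without repetition. Its first entry is its *head*. A *front* of $\ell$ is the set of its first $k$ entries, for some $k\ge1$. We write $\ell\cdot v$ for the record obtained by moving $v$ to the first position. If $v$ is a successor of the head of $\ell$, then $\ell\to\ell\cdot v$ is a *move*, and its *depth* is the position of $v$ in $\ell$.

A *run* is a finite or infinite sequence of records connected by moves. It *visits* the heads of these records, and $\mathrm{Occ}$ and $\mathrm{Inf}$ of a run refer to the heads. For every vertex $v$ we fix a record $\ell_v$ with head $v$. The run of a play $\rho$ starts in $\ell_{\rho_0}$ and has the heads $\rho_0,\rho_1,\dots$

**Remark 1.** The following facts are immediate from the definition of $\ell\cdot v$.

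1. If a run starts in a record with front $F$ and visits only vertices of $F$, then all its records have front $F$ and agree beyond position $|F|$.
2. The set of vertices visited by a finite run is a front of its last record.

**Definition 1.** Let $F\subseteq V$ have $k\geq1$ elements, and consider a finite run that starts in a record with front $F$.

- It is an *$F$-lap* if it has at least one move, its first and last heads are equal, and it visits exactly the vertices of $F$.
- It is an *$F$-burst* if it has exactly $k$ moves of depth $k$ and no deeper move.

A lap has to return to its first head, but not to its first record.

**Example 1.** We use the game from [4, 11] with vertices $a,b,c$. Player 0 owns $b$, whose successors are $a$ and $c$. Player 1 owns $a$ and $c$, each of which has a self-loop and an edge to $b$. Let $\mathcal F_1=\{\{a,b\},\{b,c\}\}$. The run $bac\to abc\to bac$ is both an $\{a,b\}$-lap and an $\{a,b\}$-burst. The run $bca\to abc\to bac$ has the same heads. It is not a lap, since $\{a,b\}$ is not a front of $bca$.

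**Lemma 1.**

1. *Every infinite run $\pi$ contains an $\mathrm{Inf}(\pi)$-burst.*
2. *Every $F$-burst contains an $F$-lap.*

*Proof.* 1. Let $F=\mathrm{Inf}(\pi)$ and $k=|F|$. Go to a point after which only vertices of $F$ are visited, and wait until each of them has been visited again. By Remark 1, $F$ is a front from then on, so no later move is deeper than $k$. The vertex at position $k$ stays there until its next visit, and this visit takes place because the vertex is in $F$. Hence there are infinitely many moves of depth $k$, and any $k$ successive ones from this part of the run give a burst.

2\. Let $k=|F|$. As no move is deeper than $k$, the set $F$ is a front throughout the burst and contains all its heads. Consider the first record of the burst and the $k$ records entered by moves of depth $k$. Two of these $k+1$ records have the same head $v$. In the part of the run between them, $v$ starts at position $1$ and is at position $k$ just before the last move. A vertex can overtake $v$ only by being visited. So this part visits all of $F$, and it is an $F$-lap. ∎

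## 4 From Muller Games to Safety Games

We first show that the winner of a Muller game $\mathcal G=(\mathcal A,\mathcal F_0,\mathcal F_1)$ can control all laps. For the induction, we play only inside a set $U$ and treat the vertices outside $U$ as already won by one of the players.

**Definition 2.** A *plan on $U\subseteq V$* consists of a labeling $\lambda\colon V\to\{0,1\}$ and a set of *allowed* moves, all starting in records with head in $U$. For every record $\ell$ with head $v\in U$ we require:

- **(P1)** Some move from $\ell$ is allowed. If $v\notin V_{\lambda(v)}$, then all moves from $\ell$ are allowed.
- **(P2)** Every allowed move from $\ell$ leads to a head with label $\lambda(v)$.
- **(P3)** If an $F$-lap starts in $\ell$ and uses only allowed moves, then $F\in\mathcal F_{\lambda(v)}$.

Note that a lap of allowed moves visits only vertices of $U$.

**Lemma 2.** *For every nonempty $U\subseteq V$, every labeling of $V\setminus U$ extends to a plan on $U$.*

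*Proof.* We use induction on $|U|$. The given labels on $V\setminus U$ are kept throughout.

Let $U=\{v\}$ with $v\in V_i$. Call a successor $v'$ of $v$ *favorable* if either $v'\ne v$ and $v'$ has label $i$, or $v'=v$ and $\{v\}\in\mathcal F_i$. If there is a favorable successor, label $v$ with $i$ and allow only the moves from $v$ to that successor. Otherwise, label $v$ with $1-i$ and allow all moves from $v$. Then (P1) and (P2) hold. A lap of allowed moves can only use the self-loop at $v$, which is allowed only if $\{v\}\in\mathcal F_{\lambda(v)}$. This gives (P3).

Now let $|U|\ge2$, and let $i$ be the player with $U\in\mathcal F_i$. For each $t\in U$ separately, label $t$ with $i$ and use the induction hypothesis to obtain a plan $P_t$ on $U\setminus\{t\}$.

*Case 1: some $P_t$ labels a vertex of $U$ with $1-i$.* Fix such a $t$, and let $D$ be the set of vertices of $U$ that $P_t$ labels with $1-i$. Then $D\neq\emptyset$ and $t\notin D$. Label $D$ with $1-i$ and use the induction hypothesis to obtain a plan $Q$ on $U\setminus D$. We take the labeling of $Q$. At heads in $U\setminus D$ we allow the moves of $Q$, and at heads in $D$ those of $P_t$.

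By (P2) for $P_t$, an allowed move from $D$ stays in $D$ or leaves $U$. The labelings of $P_t$ and $Q$ agree on $D$ and outside $U$, so (P1) and (P2) hold. No allowed move leads from $D$ to $U\setminus D$, and a lap returns to its first head. Hence a lap of allowed moves lies entirely in $D$ or entirely in $U\setminus D$, and (P3) is inherited from $P_t$ or from $Q$.

*Case 2: every $P_t$ labels all of $U$ with $i$.* Then all $P_t$ have the same labeling, which we take. For a record $\ell$ with head in $U$, let $t(\ell)$ be the element of $U$ that comes last in $\ell$. It is not the head, since $|U|\ge2$. From $\ell$ we allow the moves that $P_{t(\ell)}$ allows. Then (P1) and (P2) hold.

Consider an $F$-lap of allowed moves. If $F=U$, then $F\in\mathcal F_i$ by the choice of $i$. Otherwise $F\subsetneq U$. By Remark 1.1, all records of the lap have front $F$ and agree beyond it, so $t(\ell)$ is the same vertex $t\in U\setminus F$ for all of them. Thus $P_t$ allows the whole lap, and $F\in\mathcal F_i$ by (P3) for $P_t$. ∎

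**Example 2.** For the game of Example 1 and $U=V$, Case 2 applies and all vertices receive label $0$. At $b$, the plan $P_a$ moves to $a$ and the plan $P_c$ moves to $c$. So Player 0 moves to whichever of $a$ and $c$ comes last in the record. That is, she alternates between them.

From now on, fix a plan on $V$ with labeling $\lambda$. A play is *compliant* if all moves of its run are allowed. Let $\sigma_i$ be a strategy for Player $i$ that keeps the current record as its memory and always chooses an allowed move.

**Lemma 3.** *Let $\lambda(v)=i$. Every play from $v$ that follows $\sigma_i$ is compliant. Every compliant play from $v$ is won by Player $i$, and its run contains $F$-laps and $F$-bursts only for $F\in\mathcal F_i$.*

*Proof.* Allowed moves preserve the label $i$ by (P2). At vertices with this label, all moves of Player $1-i$ are allowed by (P1). This proves the first claim. The claim on laps is then (P3), the claim on bursts follows by Lemma 1.2, and Lemma 1.1 shows that the infinity set is in $\mathcal F_i$. ∎

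We can now prove Theorem 1 of [11], with a smaller bound in the third statement.

**Theorem 1.** *From a Muller game $\mathcal G$ with vertex set $V$ of size $n$, one can effectively construct a safety game $\mathcal G_S$ with vertex set $V^S$ and a map $f\colon V\to V^S$ such that:*

1. *For all $v\in V$ and $i\in\{0,1\}$, we have $v\in W_i(\mathcal G)$ if and only if $f(v)\in W_i(\mathcal G_S)$.*
2. *Player 0 wins from all of $W_0(\mathcal G)$ with a finite-state strategy whose memory is a subset of $W_0(\mathcal G_S)$.*
3. *$|V^S|\le(n!)^2+1$.*

This implies both size bounds of [11]. The summand for $k=n$ in $B(n)$ is already $2^n(n!)^2$, and $(n!)^2+1\le(n!)^3$ for $n\ge2$. For $n=1$ there is only one play, so a safety game with one vertex suffices.¹

The construction does not refer to the plan, which is used only to prove correctness. The vertices of $\mathcal G_S$ are a sink $\bot$ and all pairs $(\ell,c)$, where $\ell$ is a record and $c=(c_1,\dots,c_n)$ is a tuple of integers with $0\le c_k<k$. There are $n!$ records and $n!$ tuples, which proves Theorem 1.3.

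For $v\in V$, we define $\delta((\ell,c),v)$ as follows. Let $k$ be the position of $v$ in $\ell$.

- Reset $c_1,\dots,c_{k-1}$ to $0$.
- If the front of $\ell$ of size $k$ is in $\mathcal F_1$, increase $c_k$ by one.
- If now $c_k=k$, return $\bot$. Otherwise, return $\ell\cdot v$ together with the new counters.

The vertex $q=(\ell,c)$ belongs to the owner of the head of $\ell$, and it has an edge to $\delta(q,v)$ for each successor $v$ of that head. The sink $\bot$ belongs to Player 1, has a self-loop, and is the only unsafe vertex. We set $\delta(\bot,v)=\bot$ and $f(v)=(\ell_v,(0,\dots,0))$. The *image* of a play $\rho$ of $\mathcal G$ is the play $q_0q_1\cdots$ of $\mathcal G_S$ with $q_0=f(\rho_0)$ and $q_{j+1}=\delta(q_j,\rho_{j+1})$.

**Lemma 4.** *Let $\rho$ be a play of $\mathcal G$.*

1. *If Player 1 wins $\rho$, then its image reaches $\bot$.*
2. *If $\rho$ is compliant and $\lambda(\rho_0)=0$, then its image avoids $\bot$.*

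*Proof.* The front of size $k$ changes only at moves deeper than $k$, and exactly these moves reset $c_k$. So if this front is in $\mathcal F_1$, then $c_k$ counts the moves of depth $k$ since the last deeper move, or since the start if there was none. Otherwise $c_k=0$. Hence the image reaches $\bot$ if and only if the run of $\rho$ contains an $F$-burst with $F\in\mathcal F_1$. The first statement now follows from Lemma 1.1 and the second from Lemma 3. ∎

*Proof of Theorem 1.1.* Let $i=\lambda(v)$. By Lemma 3, $\sigma_i$ wins $\mathcal G$ from $v$. Let Player $i$ imitate $\sigma_i$ in $\mathcal G_S$ from $f(v)$: until $\bot$ is reached, the heads seen so far form a play prefix $w$ of $\mathcal G$, and at her vertex $q$ she moves to $\delta(q,\sigma_i(w))$. Every resulting play is the image of a play from $v$ that follows $\sigma_i$. That play is compliant and won by Player $i$. By Lemma 4, its image avoids $\bot$ if $i=0$ and reaches $\bot$ if $i=1$.

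Thus $v\in W_{\lambda(v)}(\mathcal G)$ and $f(v)\in W_{\lambda(v)}(\mathcal G_S)$ for every $v$. The claim follows because the winning regions of each game are disjoint. ∎

*Proof of Theorem 1.2.* Let $M=W_0(\mathcal G_S)$. If $M$ is empty, then so is $W_0(\mathcal G)$ and there is nothing to show. We have $\bot\notin M$. Each vertex of Player 0 in $M$ has a successor in $M$, and each vertex of Player 1 in $M$ has all its successors in $M$.

Let $\mathrm{Init}$ and $\mathrm{Upd}$ agree with $f$ and $\delta$ wherever these take values in $M$. Let $\mathrm{Nxt}(v,q)$ be a successor $v'$ of $v$ with $\delta(q,v')\in M$ whenever there is one. Choose all remaining values arbitrarily.

Consider a play from $v\in W_0(\mathcal G)$ that follows this strategy. We have $f(v)\in M$ by Theorem 1.1. By induction, the image of the play stays in $M$ and equals the sequence of memory states. So the image avoids $\bot$, and Player 0 wins the play by Lemma 4.1. ∎

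> ¹ The numerical inequality $B(n)\le(n!)^3$ stated in [11] requires $n\ge4$, since $B(1),B(2),B(3)=3,21,343$. For $n\ge 4$, regard the leading $1$ as the summand for $k=0$. Consecutive summands have ratio $2k(n-k+1)\ge8$, so $B(n)\le\frac87\,2^n(n!)^2\le(n!)^3$.

## 5 Bounded Scores for Muller Games

The proof of Theorem 1 is complete. In this section we show that the same plan also yields the score bound of [4], and with it the correctness of the particular safety game used in [11].

Let $w$ be a play prefix and $F$ a nonempty set of vertices. Take the longest suffix of $w$ that contains only vertices of $F$. Reading it from the left, cut off a block whenever all of $F$ has been seen since the previous cut. The *score* $\mathrm{Sc}_F(w)$ is the number of blocks, and the *accumulator* $\mathrm{Acc}_F(w)$ is the set of vertices in the remainder.

**Corollary 1** (cf. [4])**.** *A compliant play from $W_i(\mathcal G)$ never reaches score $3$ for a set in $\mathcal F_{1-i}$. In particular, $\sigma_i$ is a winning strategy from $W_i(\mathcal G)$ with $n!$ memory states that bounds the opponent's scores by $2$.*

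*Proof.* By Lemma 3, $W_i(\mathcal G)$ is the set of vertices with label $i$. If the score of $F$ reaches $3$, then the play has an infix $xyz$ with $\mathrm{Occ}(x)=\mathrm{Occ}(y)=\mathrm{Occ}(z)=F$. Choose an occurrence in $y$ of the last vertex of $z$. By Remark 1.2, $F$ is a front of the record at this point. So the run from there to the end of $z$ is an $F$-lap, and $F\in\mathcal F_i$ by Lemma 3. ∎

The safety game of [11] stores the last vertex of a play prefix together with its scores and accumulators for all $F\in\mathcal F_1$. These data determine their own update $\delta$ when a vertex is appended, and $f(v)$ is the data of the prefix $v$. All positions with a score of $3$ are merged into the unsafe sink $\bot$.

**Corollary 2** ([11])**.** *This game satisfies the first two statements of Theorem 1 and has at most $B(n)$ vertices.*

*Proof.* The score of $\mathrm{Inf}(\rho)$ is unbounded along every play $\rho$, so Lemma 4.1 holds for this game. Lemma 4.2 holds by Corollary 1. The proofs of Theorem 1.1 and Theorem 1.2 therefore apply, with the stored vertex in place of the head.

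We count as in [11]. The vertex sets of the nonempty suffixes of $w$ form a chain $C_1\subset\dots\subset C_k$ with $|C_j|=j$, and there are $\binom nk k!$ such chains of length $k$. The set $C_1$ determines the last vertex. A set $F$ outside the chain has score $0$, and its accumulator is the largest $C_j\subseteq F$, or $\emptyset$ if there is none. At a safe vertex, a set $C_j\in\mathcal F_1$ has score $1$ or $2$ and one of the $j$ accumulators $\emptyset,C_1,\dots,C_{j-1}$. So each chain accounts for at most $2^k k!$ safe vertices. ∎

## 6 Conclusion

The winner of a Muller game on a finite arena can make every lap winning for her, using only the latest appearance record as memory. This fact gives determinacy, a safety game with $(n!)^2+1$ vertices, and the bound of two on the opponent's scores. By Corollaries 1 and 2, it can also replace the appeal to [4] behind the antichain memory and the permissive strategies of [11].

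We do not know whether the counters can be compressed further. In particular, it would be interesting to know whether $2^{O(n)}$ states per record suffice for a safety game that, like ours, is built without solving the Muller game first.
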